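\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathscr{F}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}
\title{A Short Regret Analysis of Thompson Sampling for\\ Partially Observable Contextual Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a partially observable contextual bandit, arms are selected from noisy linear measurements of their contexts. For Gaussian contexts of dimension $d$, with $N$ arms and horizon $T$, Park and Faradonbeh gave the regret bound $O(d\sqrt{\log N}\log T)$ for Thompson Sampling. Their argument first determines the limit of the empirical covariance matrix and the rate at which the parameter is learned. We give a short elementary proof that needs neither. A second, imaginary posterior sample bounds the regret of each round by the error in predicting the reward of that round, and these prediction errors telescope. The proof uses no martingale convergence, concentration inequality, or growth of eigenvalues, and it gives explicit constants at every horizon.
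\end{abstract}

\section{Introduction}
\label{sec:1}

Contextual bandits describe repeated choices among options whose rewards depend on features that change over time. Two standard families of policies are those based on optimism~\cite{abbasi}, and Thompson Sampling, which acts on a random draw from a posterior distribution~\cite{thompson,agrawal}. When the contexts are sufficiently random they supply exploration by themselves, and even greedy policies perform well~\cite{kannan,bastani,kim}.

Park and Faradonbeh~\cite{park} study Gaussian contexts that are seen only through noisy linear outputs. Their main result (Theorem~2 there) is that Thompson Sampling has regret $O(d\sqrt{\log N}\log T)$. They use matrix-valued martingales to find the limit of the normalized Gram matrix of the selected contexts, deduce that the posterior samples have covariance $O(t^{-1})$, and convert this rate into regret. Two points on this route need more justification than is given there. The reward noise is treated as centered conditionally on later actions, which depend on it. Also, almost sure limits are passed through expectations of inverses and ratios.

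Later work gives poly-logarithmic regret bounds for greedy policies~\cite{parkgreedy,kim} and for arm-specific parameters~\cite{parkts}. These analyses also show that the smallest eigenvalue of the Gram matrix grows linearly, and then bound the estimation error at each time. For Bayesian regret with a horizon proportional to the dimension, exact limits are obtained by random matrix methods in~\cite{singhvi}.

We prove the theorem of~\cite{park} without bounding the estimation error at any particular time. Regret involves only the \emph{sum} of the squared errors over time. The selected context has, with probability at least $1/7$, a component of size at least one in any given direction. So this sum is controlled by a sum of squared \emph{prediction} errors, and for least squares the latter is bounded by a deterministic inequality, however the data were collected.

The ingredients have precedents, and the contribution is the way they are combined. The decomposition of the selected context and the formula for the regret of one round are from~\cite{park}; the quadratic bound on that regret is familiar from bandits on a sphere~\cite{rusmevichientong}. The least squares inequality is one half of a known identity for ridge regression~\cite{azoury,zhdanov}, and the determinant bound is the usual elliptical potential argument~\cite{laiwei,abbasi}. Reductions from bandits to online regression appear in~\cite{foster}, decoupling by an independent posterior draw in~\cite{russo,zhang}, and small-ball probabilities as a substitute for concentration in~\cite{mendelson}. Everything we need from these works is proved below.

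Sections~\ref{sec:2} and~\ref{sec:3} recall the model and the policy. Section~\ref{sec:4} contains the whole proof of the regret theorem, and Section~\ref{sec:5} comments on its scope. The Appendix proves two complements, neither of which is used in that proof.

We write $\|\cdot\|$ for the Euclidean norm and the corresponding operator norm, $\mathbf{tr}$ for the trace, and $\mathcal N$ for normal distributions. Logarithms are natural.

\section{Problem statement}
\label{sec:2}

The model is that of~\cite{park}. There are $N\ge2$ arms. At time $t$, arm $i$ has a hidden context $x_i(t)\sim\mathcal N(0,\Sigma_x)$ in $\mathbb R^d$. Its output and its reward are
\[
y_i(t)=Ax_i(t)+\varepsilon_{y_i}(t),\qquad r_i(t)=x_i(t)^\top\mu_*+\varepsilon_{r_i}(t),
\]
where $\varepsilon_{y_i}(t)\sim\mathcal N(0,\Sigma_y)$ and $\varepsilon_{r_i}(t)\sim\mathcal N(0,\sigma^2)$. All contexts and noises are independent. The non-singular matrix $A$ and the positive definite matrices $\Sigma_x,\Sigma_y$ are known, while the fixed vector $\mu_*$ is not. A policy sees the $N$ outputs, picks an arm $a(t)$, and receives $r_{a(t)}(t)$.

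The conditional mean of the context given the output is $\widehat x_i(t)=Dy_i(t)$, where
\[
D=\Sigma_xA^\top(A\Sigma_xA^\top+\Sigma_y)^{-1}=(A^\top\Sigma_y^{-1}A+\Sigma_x^{-1})^{-1}A^\top\Sigma_y^{-1}.
\]
Indeed, $x_i(t)-Dy_i(t)$ is uncorrelated with $y_i(t)$, and so is independent of it by joint normality. Thus $r_i(t)-\widehat x_i(t)^\top\mu_*$ is a centered normal variable independent of the outputs. Its variance is
\[
\sigma_{ry}^2=\mu_*^\top(A^\top\Sigma_y^{-1}A+\Sigma_x^{-1})^{-1}\mu_*+\sigma^2 .
\]
A policy is compared with the choice $a^*(t)=\argmax_i\widehat x_i(t)^\top\mu_*$ through
\[
\mathrm{Regret}(T)=\E\left[\sum_{t=1}^T\left(r_{a^*(t)}(t)-r_{a(t)}(t)\right)\right].
\]

\section{Reinforcement Learning Algorithm}
\label{sec:3}

Algorithm~\ref{algo} is the policy of~\cite{park}, with an arbitrary positive definite matrix $\Sigma$.

\begin{algorithm}[h]
\caption{Thompson Sampling with estimated contexts~\cite{park}}\label{algo}
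\begin{algorithmic}[1]
\For{$t=1,2,\dots$}
\State $B(t)=\Sigma^{-1}+\sum_{\tau<t}\widehat x_{a(\tau)}(\tau)\widehat x_{a(\tau)}(\tau)^\top$ and $\widehat\mu(t)=B(t)^{-1}\sum_{\tau<t}\widehat x_{a(\tau)}(\tau)r_{a(\tau)}(\tau)$
\State Draw $\widetilde\mu(t)\sim\mathcal N(\widehat\mu(t),B(t)^{-1})$
\State Play $a(t)=\argmax_i\widehat x_i(t)^\top\widetilde\mu(t)$ and record $r_{a(t)}(t)$
\EndFor
\end{algorithmic}
\end{algorithm}

We analyze it in coordinates that make the estimated contexts standard normal. Let $S=\mathrm{Cov}(\widehat x_i(t))^{1/2}$, which is invertible because $D$ is, and put
\[
Z_i(t)=S^{-1}\widehat x_i(t),\quad \theta=S\mu_*,\quad \widehat\theta_t=S\widehat\mu(t),\quad \widetilde\theta_t=S\widetilde\mu(t),\quad V_t=S^{-1}B(t)S^{-1}.
\]
Write $z_t=Z_{a(t)}(t)$ and $r_t=r_{a(t)}(t)$. Then $a(t)$ maximizes $Z_i(t)^\top\widetilde\theta_t$, and
\begin{equation}
V_t=V_1+\sum_{\tau<t}z_\tau z_\tau^\top,\qquad \widehat\theta_t=V_t^{-1}\sum_{\tau<t}z_\tau r_\tau .\label{eq:ls}
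\end{equation}
Let $\F_{t}$ be generated by all variables of the first $t$ rounds. Given $\F_{t-1}$, the following are independent: the sample $\widetilde\theta_t\sim\mathcal N(\widehat\theta_t,V_t^{-1})$, the $N$ vectors $Z_i(t)\sim\mathcal N(0,I_d)$, and the noise $\eta_t=r_t-z_t^\top\theta\sim\mathcal N(0,\sigma_{ry}^2)$.

Besides $\sigma_{ry}$, the bounds involve the three constants
\[
\rho=\|\theta\|=\|S\mu_*\|,\qquad b=\theta^\top V_1\theta=\mu_*^\top\Sigma^{-1}\mu_*,\qquad \kappa=\|V_1^{-1}\|=\|S\Sigma S\|.
\]

\section{Analysis of Algorithm~\ref{algo}}
\label{sec:4}

We keep the numbering of the two theorems of~\cite{park}. The first concerns estimation and is the basis of the regret analysis there. Here it plays no part in that analysis, and we prove it in the Appendix only for completeness.

\begin{theorem}\label{thm:1}
Both $\widehat\mu(t)$ and $\widetilde\mu(t)$ converge to $\mu_*$ almost surely, and their covariance matrices are $O(t^{-1})$.
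\end{theorem}

All we need to know about the selection of arms is the following lemma about a single round. Let $G,G_1,\dots,G_N$ be independent standard normal variables, and set $M=\max_{i}G_i$, $c_N=\E M$, and $u_t=\widetilde\theta_t/\|\widetilde\theta_t\|$.

\begin{lemma}\label{lem}
We have $0\le c_N\le\sqrt{6\log N}$. Conditionally on $\F_{t-1}$ and $\widetilde\theta_t$, every unit vector $v$ satisfies
\[
\E[z_t^\top v]=c_Nu_t^\top v,\qquad \E[(z_t^\top v)^2]\le6\log N,\qquad \Prob(|z_t^\top v|\ge1)\ge1/7 .
\]
\end{lemma}

\begin{proof}
Replacing $v$ by $-v$ if necessary, assume $\alpha=u_t^\top v\ge0$. The index $a(t)$ depends only on the components of the $Z_i(t)$ along $u_t$, and these are independent of the orthogonal components. Therefore
\begin{equation}
z_t^\top v\quad\text{is distributed as}\quad \alpha M+\sqrt{1-\alpha^2}\,G.\label{eq:law}
\end{equation}
This gives the mean. By Jensen's inequality, $e^{\E M^2/4}\le\sum_i\E e^{G_i^2/4}=\sqrt2N\le N^{3/2}$. So $\E M^2\le6\log N$, which gives both upper bounds. Finally, $M\ge G_1$. Hence $c_N\ge0$, and the variable in \eqref{eq:law} is at least the standard normal $\alpha G_1+\sqrt{1-\alpha^2}\,G$, which exceeds $1$ with probability $0.158\ldots>1/7$.
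\end{proof}

We now come to the main theorem. If $\mu_*=0$ the regret is zero, so assume $\rho>0$.

\begin{theorem}\label{thm:2}
For all $d\ge1$, $N\ge2$, and $T\ge1$, Algorithm~\ref{algo} satisfies
\begin{equation}
\mathrm{Regret}(T)\le35\left(\rho+\rho^{-1}\right)\sqrt{\log N}\,\Big[b+(1+\sigma_{ry}^2)\,d\log(1+6\kappa T\log N)\Big].\label{eq:main}
\end{equation}
In particular, $\mathrm{Regret}(T)=O\left(d\sqrt{\log N}\log T\right)$.
\end{theorem}

As in the analysis of~\cite{park}, the order of growth refers to $T\to\infty$. The leading coefficient $35(\rho+\rho^{-1})(1+\sigma_{ry}^2)$ involves only $\|S\mu_*\|$ and $\sigma_{ry}$, which are treated as constants there as well.

The idea of the proof is that regret is incurred only when posterior samples tend to be far from $\theta$. By Lemma~\ref{lem}, a vector that is far from $\theta$ is likely to predict the next reward badly. Least squares cannot predict badly very often, since each bad prediction raises its minimal loss, and that minimum never exceeds the loss of $\theta$ itself.

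\begin{proof}
Let $f(q)=q/(1+q)$, which is increasing and concave for $q\ge0$, and put
\[
p_t=z_t^\top(\widehat\theta_t-\theta),\qquad w_t=z_t^\top V_t^{-1}z_t .
\]

\emph{Step 1: From regret to the error of the sample.}
The optimal arm has expected reward $\E\max_iZ_i(t)^\top\theta=c_N\rho$. By Lemma~\ref{lem}, the selected arm has expected reward $c_N\E[u_t^\top\theta]$. Among vectors of length $\rho$, the closest to $\widetilde\theta_t$ is $\rho u_t$, so $\|\rho u_t-\theta\|\le2\|\widetilde\theta_t-\theta\|$. Thus
\[
\rho-u_t^\top\theta=\frac{\|\rho u_t-\theta\|^2}{2\rho}\le\frac2\rho\min\left\{\rho^2,\|\widetilde\theta_t-\theta\|^2\right\}.
\]
Since $\min\{\rho^2,q\}\le(1+\rho^2)f(q)$, we get
\begin{equation}
\mathrm{Regret}(T)\le2c_N\left(\rho+\rho^{-1}\right)\sum_{t=1}^T\E f\big(\|\widetilde\theta_t-\theta\|^2\big).\label{eq:s1}
\end{equation}

\emph{Step 2: From the error of the sample to the prediction error.}
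Let $\xi\sim\mathcal N(0,I_d)$ be independent of the whole process, and let $\delta_t=\widehat\theta_t-\theta+V_t^{-1/2}\xi$. This is the error of a second posterior sample that the algorithm never uses, so it has the same law as $\widetilde\theta_t-\theta$. Given $\F_{t-1}$, $\widetilde\theta_t$, and $\xi$, Lemma~\ref{lem} shows that $|z_t^\top\delta_t|\ge\|\delta_t\|$ with probability at least $1/7$. On the other hand, the average of $(z_t^\top\delta_t)^2$ over $\xi$ alone is $p_t^2+w_t$. These two facts and Jensen's inequality give
\begin{equation}
\E f\big(\|\widetilde\theta_t-\theta\|^2\big)\le7\,\E f\big((z_t^\top\delta_t)^2\big)\le7\,\E f(p_t^2+w_t)\le7\,\E\left[\frac{p_t^2}{1+w_t}+f(w_t)\right].\label{eq:s2}
\end{equation}

\emph{Step 3: The prediction errors telescope.}
By \eqref{eq:ls}, $\widehat\theta_t$ minimizes $L_t(v)=v^\top V_1v+\sum_{\tau<t}(r_\tau-z_\tau^\top v)^2$, whose quadratic part is $v^\top V_tv$. So for every $h\in\mathbb R^d$,
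\[
L_{t+1}(\widehat\theta_t+h)-\min L_t=h^\top V_th+(\eta_t-p_t-z_t^\top h)^2\ge\frac{(\eta_t-p_t)^2}{1+w_t}.
\]
The last step is the Cauchy--Schwarz inequality for the vectors $(V_t^{1/2}h,\ \eta_t-p_t-z_t^\top h)$ and $(V_t^{-1/2}z_t,\ 1)$. Minimize over $h$ and sum over $t$. Since $\min L_1=0$,
\[
\sum_{t=1}^T\frac{(\eta_t-p_t)^2}{1+w_t}\le\min L_{T+1}\le L_{T+1}(\theta)=b+\sum_{t=1}^T\eta_t^2 .
\]
The noise $\eta_t$ is centered and independent of $(p_t,w_t)$, so the $t$th term on the left has mean $\E[(\sigma_{ry}^2+p_t^2)/(1+w_t)]$. The right side has mean $b+T\sigma_{ry}^2$. Rearranging,
\begin{equation}
\sum_{t=1}^T\E\left[\frac{p_t^2}{1+w_t}\right]\le b+\sigma_{ry}^2\sum_{t=1}^T\E f(w_t).\label{eq:s3}
\end{equation}

\emph{Step 4: The determinants telescope.}
We have $f(w_t)\le\log(1+w_t)=\log(\det V_{t+1}/\det V_t)$, and $\E\|z_t\|^2\le6d\log N$ by Lemma~\ref{lem}. The inequality of arithmetic and geometric means, followed by Jensen's inequality, yields
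\begin{equation}
\sum_{t=1}^T\E f(w_t)\le\E\log\det\big(V_1^{-1/2}V_{T+1}V_1^{-1/2}\big)\le d\,\E\log\Big(1+\frac\kappa d\sum_{t=1}^T\|z_t\|^2\Big)\le d\log(1+6\kappa T\log N).\label{eq:s4}
\end{equation}
Substituting \eqref{eq:s2}, \eqref{eq:s3}, and \eqref{eq:s4} into \eqref{eq:s1} proves \eqref{eq:main}, because $14c_N\le35\sqrt{\log N}$.
\end{proof}

No limit is needed to read the order $d\sqrt{\log N}\log T$ from \eqref{eq:main}. It holds with a constant free of $d$, $N$, and $T$ whenever $T\ge2$ and, say, $N\le\exp(T^8)$. For readers who want it even with more arms than that, the Appendix removes this condition by one more use of Step~4.

\begin{cor}\label{cor}
There is a constant $C$, depending only on $\rho,\sigma_{ry},b,\kappa$, such that $\mathrm{Regret}(T)\le Cd\sqrt{\log N}\log T$ for all $d\ge1$ and all $N,T\ge2$.
\end{cor}

\section{Concluding remarks}
\label{sec:5}

The regret bound of~\cite{park} follows from one lemma about a single round and two telescoping sums. The dependence between rounds needs no separate treatment, because both sums telescope along every sample path.

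The proof of Theorem~\ref{thm:2} uses only the mean and the variance of the reward noise, so that noise need not be Gaussian. It also gives \eqref{eq:main} for the sampling covariance $cB(t)^{-1}$ with any $0\le c\le1$, since this only replaces $p_t^2+w_t$ by $p_t^2+cw_t$ in Step~2. The case $c=0$ is the greedy policy, with $u_t$ taken to be a fixed unit vector when $\widehat\theta_t=0$. It would be interesting to find a similar argument for arm-specific parameters~\cite{parkts}, where a round is informative about only one arm and Lemma~\ref{lem} has no direct analogue.

\begin{thebibliography}{99}

\bibitem{abbasi} Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari, ``Improved algorithms for linear stochastic bandits,'' \emph{Advances in Neural Information Processing Systems}, 2011.

\bibitem{thompson} W.~R. Thompson, ``On the likelihood that one unknown probability exceeds another in view of the evidence of two samples,'' \emph{Biometrika}, vol.~25, 1933.

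\bibitem{agrawal} S.~Agrawal and N.~Goyal, ``Thompson sampling for contextual bandits with linear payoffs,'' \emph{International Conference on Machine Learning}, 2013.

\bibitem{kannan} S.~Kannan, J.~Morgenstern, A.~Roth, B.~Waggoner, and Z.~S. Wu, ``A smoothed analysis of the greedy algorithm for the linear contextual bandit problem,'' arXiv:1801.03423, 2018.

\bibitem{bastani} H.~Bastani, M.~Bayati, and K.~Khosravi, ``Mostly exploration-free algorithms for contextual bandits,'' \emph{Management Science}, vol.~67, 2021.

\bibitem{kim} S.-J. Kim and M.-h. Oh, ``Local anti-concentration class: Logarithmic regret for greedy linear contextual bandit,'' arXiv:2411.12878, 2024.

\bibitem{park} H.~Park and M.~K.~S. Faradonbeh, ``Analysis of Thompson sampling for partially observable contextual multi-armed bandits,'' arXiv:2110.12175, 2021.

\bibitem{parkgreedy} H.~Park and M.~K.~S. Faradonbeh, ``Worst-case performance of greedy policies in bandits with imperfect context observations,'' arXiv:2204.04773, 2022.

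\bibitem{parkts} H.~Park and M.~K.~S. Faradonbeh, ``Thompson sampling in partially observable contextual bandits,'' arXiv:2402.10289, 2024.

\bibitem{singhvi} P.~Singhvi, Y.~Zou, and A.~Bhattacharjee, ``Exact Bayes regret and asymptotic optimality in high-dimensional Gaussian bandits,'' arXiv:2609.28718, 2026.

\bibitem{rusmevichientong} P.~Rusmevichientong and J.~N. Tsitsiklis, ``Linearly parameterized bandits,'' \emph{Mathematics of Operations Research}, vol.~35, 2010.

\bibitem{azoury} K.~S. Azoury and M.~K. Warmuth, ``Relative loss bounds for on-line density estimation with the exponential family of distributions,'' \emph{Machine Learning}, vol.~43, 2001.

\bibitem{zhdanov} F.~Zhdanov and Y.~Kalnishkan, ``An identity for kernel ridge regression,'' arXiv:1112.1390, 2011.

\bibitem{laiwei} T.~L. Lai and C.~Z. Wei, ``Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems,'' \emph{Annals of Statistics}, vol.~10, 1982.

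\bibitem{foster} D.~J. Foster and A.~Rakhlin, ``Beyond UCB: Optimal and efficient contextual bandits with regression oracles,'' arXiv:2002.04926, 2020.

\bibitem{russo} D.~Russo and B.~Van Roy, ``An information-theoretic analysis of Thompson sampling,'' \emph{Journal of Machine Learning Research}, vol.~17, 2016.

\bibitem{zhang} T.~Zhang, ``Feel-good Thompson sampling for contextual bandits and reinforcement learning,'' \emph{SIAM Journal on Mathematics of Data Science}, vol.~4, 2022.

\bibitem{mendelson} S.~Mendelson, ``Learning without concentration,'' \emph{Journal of the ACM}, vol.~62, 2015.

\bibitem{burkholder} D.~L. Burkholder, ``Distribution function inequalities for martingales,'' \emph{Annals of Probability}, vol.~1, 1973.

\end{thebibliography}

\section*{Appendix}

Below, $\lambda_t$ is the smallest eigenvalue of $V_t$. Note that $\lambda_t\ge1/\kappa$ always.

\subsection*{Proof of Theorem~\ref{thm:1}}

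\begin{proof}
Here the model, including $d$ and $N$, is fixed. Split time into blocks of $d$ rounds, and for one block let $W=\sum z_tz_t^\top$. Then $\det W$ is the product of the squared distances from each $z_t$ to the span of its predecessors in the block. Apply Lemma~\ref{lem} in each round to a unit vector orthogonal to that span. It shows that, given the earlier blocks, $\det W\ge1$ with probability at least $2\gamma$, where $\gamma=7^{-d}/2$. By Markov's inequality, $\mathbf{tr}(W)$ exceeds $K=6d^2(\log N)/\gamma$ with conditional probability at most $\gamma$. So $W\succeq K^{1-d}I_d$ with conditional probability at least $\gamma$.

Among the $n=\lfloor(t-1)/d\rfloor$ blocks completed before time $t$, the number with this property stochastically dominates a $\mathrm{Binomial}(n,\gamma)$ variable. By Hoeffding's inequality, it is below $n\gamma/2$ with probability at most $e^{-n\gamma^2/2}$. Together with $\lambda_t\ge1/\kappa$, this gives $\E\lambda_t^{-8}=O(t^{-8})$.

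By \eqref{eq:ls}, $\widehat\theta_t-\theta=V_t^{-1}m_t$ with $m_t=\sum_{\tau<t}z_\tau\eta_\tau-V_1\theta$. Burkholder's inequality~\cite{burkholder} states that real martingale differences $X_\tau$ satisfy $\E(\sum X_\tau)^8\le C_0\,\E(\sum X_\tau^2)^4$ for an absolute constant $C_0$. The martingale differences $z_\tau\eta_\tau$ have bounded eighth moments, since $\|z_\tau\|\le\sum_i\|Z_i(\tau)\|$. Applying the inequality to each coordinate gives $\E\|m_t\|^8=O(t^4)$. Therefore
\[
\E\|\widehat\theta_t-\theta\|^4\le\left(\E\lambda_t^{-8}\;\E\|m_t\|^8\right)^{1/2}=O(t^{-2}),\qquad
\E\|\widetilde\theta_t-\widehat\theta_t\|^4\le3d^2\,\E\lambda_t^{-2}=O(t^{-2}).
\]
These bounds are summable in $t$, which gives almost sure convergence. They also give mean squared errors $O(t^{-1})$. Multiplying by $S^{-1}$ completes the proof.
\end{proof}

\subsection*{Proof of Corollary~\ref{cor}}

\begin{proof}
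Write $\Delta_t=\widetilde\theta_t-\theta$, and let $C$ denote constants depending only on $\rho,\sigma_{ry},b,\kappa$. By \eqref{eq:main} we may assume $\ell=\log N>T^8$. By \eqref{eq:s1} it suffices to show that $\sum_{t\le T}\E f(\|\Delta_t\|^2)\le Cd\log T$. Since $f\le1$, we may also assume that $T$ exceeds both $d$ and a large absolute constant. Then $N$ is large, and $\Prob(M\ge\sqrt\ell)\ge1/2$ because $N\,\Prob(G\ge\sqrt{\log N})\to\infty$.

We have $(\widehat\theta_t-\theta)^\top V_t(\widehat\theta_t-\theta)=L_t(\theta)-\min L_t\le L_t(\theta)$. So $\E[\Delta_t^\top V_t\Delta_t]\le b+\sigma_{ry}^2T+d\le CT$ for $t\le T$. As $\|\Delta_t\|^2\le\Delta_t^\top V_t\Delta_t/\lambda_t$, it follows that
\begin{equation}
\sum_{t=1}^T\E f(\|\Delta_t\|^2)\le C+\sum_{t=1}^T\Prob(\lambda_t\le T^2),\qquad \Prob(\|\widetilde\theta_t\|>T^2)\le CT^{-3}.\label{eq:count}
\end{equation}
Put $U_t=V_t+\ell T^{-6}I_d$ and $q_t=z_t^\top U_t^{-1}z_t$. Step~4 applies to $U_t$ with $T^6/\ell$ in place of $\kappa$, and gives $\sum_{t\le T}\E f(q_t)\le d\log(1+6T^7)$.

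Let $v$ be an $\F_{t-1}$-measurable unit eigenvector of $V_t$ for $\lambda_t$, with $v^\top\widehat\theta_t\ge0$. Given $\F_{t-1}$, the variable $v^\top\widetilde\theta_t$ is normal with non-negative mean and variance $1/\lambda_t$. So the event
\[
\mathcal E_t=\left\{\lambda_t\le T^2,\ \ v^\top\widetilde\theta_t\ge T^{-1},\ \ \|\widetilde\theta_t\|\le T^2\right\}
\]
has probability at least $\Prob(\lambda_t\le T^2)/7-CT^{-3}$. On $\mathcal E_t$ we have $u_t^\top v\ge T^{-3}$. Hence, by \eqref{eq:law}, $z_t^\top v\ge T^{-3}\sqrt\ell$ with conditional probability at least $\Prob(M\ge\sqrt\ell,\ G\ge0)\ge1/4$. When this happens, the Cauchy--Schwarz inequality gives
\[
q_t\ge\frac{(z_t^\top v)^2}{v^\top U_tv}\ge\frac{\ell T^{-6}}{T^2+\ell T^{-6}}\ge\frac12,
\]
and so $f(q_t)\ge1/3$. Thus $\Prob(\mathcal E_t)\le12\,\E f(q_t)$, and $\sum_{t\le T}\Prob(\lambda_t\le T^2)\le84\,d\log(1+6T^7)+C$. Substituting this into \eqref{eq:count} completes the proof.
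\end{proof}

\end{document}
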